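# How explosive can a fitted quantile autoregression be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregression fitted through the Yule–Walker equations is stable, whatever process produced the data. We ask whether this remains true for the quantile autoregressions that serve as building blocks of piecewise stationary models. It does not. The fit to a stationary process can be explosive, and one overlooked break between two correctly specified regimes can have the same effect. The speed of the explosion is, however, universally bounded. For order one, the growth factor per time step is at most 2, and this constant is optimal. The bound comes from a distribution-free inequality between regression quantile slopes and pairwise slopes. For every order, the growth factor is below 2.55, and values arbitrarily close to 2 occur. Only first moments are required. The bounds hold asymptotically, and simultaneously, for all segments that contain a fixed fraction of a piecewise stationary sample.

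## 1. Introduction

A common way to analyze a nonstationary time series is to cut it into segments and to describe each segment by a simple stationary model. Such a model is rarely exact, and an estimated segment may well contain a break that went unnoticed. One would still like the fitted pieces to be stationary. For linear autoregressions this is automatic, since the Yule–Walker equations always produce a causal model (Brockwell and Davis [7]). The property is available, for instance, in the piecewise autoregressive framework of Davis *et al.* [10].

Aue *et al.* [3] replaced the linear pieces by the quantile autoregressions (QAR) of Koenker and Xiao [16]. They propose these models also as approximations to data of other origin, their consistency proof involves fits that straddle true breaks, and they assess a model fitted to treasury bill rates by simulating from it. One attraction of the class is that some quantiles may have explosive coefficients while the process as a whole is stationary. Since each quantile is estimated separately, it is unclear what should enforce this balance in a fit. We therefore ask whether a quantile autoregression fitted to stationary, or piecewise stationary, data must be stable and, if not, how fast it can explode.

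Let $e^\gamma$ denote the growth factor of the fitted recursion, where $\gamma$ is its top Lyapunov exponent. Let $C_p$ be the supremum of $e^\gamma$ over all order $p$ fits to stationary processes and their mixtures. For least squares the corresponding constant is 1. We prove that
$$
C_1=2,\qquad 2\le C_p\le (3+2\sqrt2)\,e^{2-2\sqrt2}=2.545\ldots\quad(p\ge2).
$$
Explosive fits arise even within the piecewise QAR(1) class, and with any prescribed number of finite moments. The upper bound for $p=1$ rests on an inequality that has nothing to do with time series: in any simple quantile regression, the absolute slope averaged over all quantiles is at most twice the ratio of the Gini mean differences of response and regressor.

The closest earlier work concerns linear prediction under a single symmetric loss. Knockaert [15] showed that $\ell^q$ predictors can be unstable but have roots of modulus at most 2. Cheng *et al.* [8] determined the optimal radius for each $1<q<\infty$, and Giacobello *et al.* [12] developed stabilized least absolute deviation predictors. These results concern one fixed filter. A fitted QAR switches at random among a continuum of filters, each optimal for a different asymmetric loss. The roots of these filters are not uniformly bounded, and the growth of a random matrix product is not controlled by the eigenvalues of its factors. Misspecified quantile regression was interpreted as an approximation by Angrist *et al.* [2], and recent work on quantile vector autoregressions treats quantile crossing [1] and time variation [11]. We are not aware of an earlier bound on the Lyapunov exponent of the fit.

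Section 2 sets up the problem. Upper bounds are stated in Section 3, and explosive fits are constructed in Section 4. Section 5 transfers the results to samples with breaks, and Section 6 offers concluding remarks. Proofs are collected in the Appendix.

## 2. Fitted quantile autoregressions

Let $(Y,X_1,\ldots,X_p)$ be an integrable random vector, to be thought of as $(y_t,y_{t-1},\ldots,y_{t-p})$. Put
$$
X=(X_1,\ldots,X_p)',\qquad X^+=(Y,X_1,\ldots,X_{p-1})'.
$$
The law of the vector is called *nondegenerate* if it is not concentrated on an affine hyperplane. It is called *shift invariant* if $X^+$ and $X$ have the same distribution. Marginals of strictly stationary processes are shift invariant. So are their mixtures, which are the limit laws of segments containing breaks.

With the check function $\rho_\tau(z)=z\{\tau-I(z<0)\}$, a *fit* is any measurable choice
$$
(a(\tau),b(\tau))\in\arg\min_{a\in\mathbb R,\ \beta\in\mathbb R^p}E\rho_\tau(Y-a-\beta'X),\qquad 0<\tau<1.
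$$
Minimizers exist for nondegenerate laws. They need not be unique, and all results below hold for every choice. For an empirical law, the definition gives the usual autoregression quantiles.

The fitted model is the QAR($p$) recursion
$$
y_t^*=a(u_t)+b_1(u_t)y^*_{t-1}+\cdots+b_p(u_t)y^*_{t-p},\tag{1}
$$
with independent standard uniform variables $u_t$. Let $A(\tau)$ be the companion matrix with first row $b(\tau)'$, and let
$$
\gamma=\lim_{k\to\infty}\frac1k\,E\log\|A(u_k)\cdots A(u_1)\|\in[-\infty,\infty).
$$
The integrability needed here follows from Theorem 3.2. For $p=1$, one has $\gamma=\int_0^1\log|b(\tau)|\,d\tau$.

We call the fit *stable* if $\gamma<0$ and *explosive* if $\gamma>0$. In the latter case, two paths of (1) with generic starting values and the same $u_t$ separate like $e^{\gamma t}$. Under logarithmic moment conditions, $\gamma<0$ is sufficient for (1) to have a nonanticipative strictly stationary solution. It is also necessary if the recursion leaves no proper affine subspace invariant (Bougerol and Picard [6]).

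## 3. Bounds on the growth factor

### 3.1. First-order fits

Let $(\tilde X,\tilde Y)$ be an independent copy of the pair $(X,Y)$, and write $G(X)=E|X-\tilde X|$ for the Gini mean difference. Define a probability measure $W$ on the real line by
$$
W(J)=\frac1{G(X)}\,E\Big[|X-\tilde X|;\ X\neq\tilde X,\ \frac{Y-\tilde Y}{X-\tilde X}\in J\Big].
$$
This is the weighted distribution of pairwise slopes. Its median is the Wilcoxon rank estimate of slope (Jaeckel [14]). The first theorem says that its tails control those of the regression quantile slopes.

**Theorem 3.1.** *Let $X$ and $Y$ be integrable real random variables, with $X$ not constant. Then, for every real $\beta$,*
$$
\operatorname{Leb}\{\tau:b(\tau)>\beta\}\le2W([\beta,\infty)),\qquad
\operatorname{Leb}\{\tau:b(\tau)<\beta\}\le2W((-\infty,\beta]).\tag{2}
$$
*Consequently,*
$$
e^\gamma\le\int_0^1|b(\tau)|\,d\tau\le2\,\frac{G(Y)}{G(X)}.\tag{3}
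$$
*In particular, $e^\gamma\le2$ for every shift invariant law.*

Inequality (3) is the counterpart of the bound $\operatorname{sd}(Y)/\operatorname{sd}(X)$ for the least squares slope. It allows atoms, ties and crossing quantile lines, so it holds exactly for every data set with a nonconstant regressor. Section 4 shows that the factor 2 cannot be lowered in (3), and hence not in (2).

### 3.2. Fits of arbitrary order

For $p\ge2$ the matrices $A(\tau)$ do not commute, and one norm has to serve all quantiles. Put
$$
D_\tau(Z)=\min_aE\rho_\tau(Z-a),\qquad \|v\|=D_{1/2}(v'X),\qquad \varrho=\sup_{v\ne0}\frac{D_{1/2}(v'X^+)}{D_{1/2}(v'X)}.
$$
For a nondegenerate law, $\|\cdot\|$ is a norm on $\mathbb R^p$. The same symbol denotes the induced operator norm. Under shift invariance, $\varrho=1$.

**Theorem 3.2.** *For every $p\ge1$ and every nondegenerate integrable law, the following statements hold.*

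*(a) $\|A(\tau)'\|\le\varrho/\min(\tau,1-\tau)$ for all $\tau\in(0,1)$.*

*(b) $\int_0^1\|A(\tau)'\|\,d\tau\le3\varrho$.*

*(c) $e^\gamma\le c_*\varrho$, where $c_*=(3+2\sqrt2)\,e^{2-2\sqrt2}<2.55$.*

At $\tau=1/2$, part (a) gives the radius 2 familiar from [15]. The bound is optimal at every quantile and for every order. To see this for $\tau\ge1/2$, take $0<\sigma<\tau$ and $0<B<1/(1-\sigma)$, and consider the nonnegative stationary solution of
$$
y_t=u_t+B\,I(u_t>\sigma)\,y_{t-1}.
$$
It is integrable and has conditional $\tau$-quantile $\tau+By_{t-1}$, so $A(\tau)$ has the eigenvalue $B$. Changing the sign of the process covers $\tau<1/2$.

For $p=1$, integrating the logarithm of this optimal pointwise bound gives only $e^\gamma\le2e$. The smaller constants in Theorems 3.1 and 3.2 reflect that the different quantiles cannot all be extremal for the same law.

### 3.3. Reversible processes

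Least squares uses only autocovariances, and these do not depend on the direction of time. If the distribution itself has this symmetry, part of the Yule–Walker property is restored.

**Proposition 3.1.** *Let $p=1$. Suppose that $(X,Y)$ is integrable, has a density and has the same law as $(Y,X)$. Then $b(\tau)>-1$ and $b(\tau)b(1-\tau)<1$ for all $\tau$. If $b$ does not change sign, the fit is stable.*

The distributional assumptions hold for every finite mixture of nondegenerate stationary Gaussian regimes.

## 4. Explosive fits

The processes in this section alternate between geometric growth and collapse, in the manner of the bubbles of Blanchard and Watson [5]. Slightly more than half of the steps are growth steps, so median regression follows the growth. If the large episodes are rare and occur with both signs, then nearly all other quantiles follow the median.

### 4.1. QAR(1) processes and overlooked breaks

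**Theorem 4.1.** *Let $r\ge1$ and $1<\kappa<2^{1/r}$. There are a continuous increasing function $R:[0,1]\to(0,2)$ with $\int_0^1R(u)^r\,du<1$ and an odd integer $K$ for which the following statements hold.*

*(i) The equation*
$$
y_t=(2u_t-1)^K+R(u_t)\,y_{t-1}\tag{4}
$$
*has a stationary solution with finite $r$th moment. Its first-order fit satisfies $e^\gamma>\kappa$.*

*(ii) The equations*
$$
y_t=u_t^K+R(u_t)\,y_{t-1}\qquad\text{and}\qquad y_t=-(1-u_t)^K+R(1-u_t)\,y_{t-1}\tag{5}
$$
*have stationary solutions with finite $r$th moments. For each of them, the first-order fit is stable and returns the true coefficient functions. The first-order fit to their equally weighted mixture satisfies $e^\gamma>\kappa$.*

Model (4) has increasing intercept and slope functions and lives on the whole real line, like the QAR(1) process simulated in Section 6.3 of [3]. Its right-hand side is not monotone in $u_t$ at negative states, and this allows the fit to differ from the model.

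In (5), monotonicity holds on the state space of each regime, so the explosion is caused by the overlooked break alone. Neglected breaks are known to push least squares fits toward a unit root (Perron [17]). Quantile autoregressions can be pushed well beyond it. With finite variances, for example, every growth factor below $\sqrt2$ can be exceeded.

### 4.2. Stable moving averages

One might suspect that explosive fits are due to crossing quantile curves or to an order that was chosen too small. The next result rules out both explanations.

**Theorem 4.2.** *For every $\kappa\in(1,2)$ there are $\alpha\in(1,2)$ and a stationary ergodic symmetric $\alpha$-stable process whose fit of every order $p$ is unique and satisfies*
$$
b(\tau)=(\kappa,0,\ldots,0)'\qquad\text{for all }\tau\in(0,1).
$$

The fitted model is here a linear AR(1) recursion with coefficient $\kappa$ and independent, identically distributed errors.

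Recall that $C_p$ is the supremum of $e^\gamma$ over all order $p$ fits to nondegenerate, integrable, shift invariant laws.

**Corollary 4.1.** *One has $C_1=2$ and $2\le C_p\le c_*$ for all $p$. The value of $C_1$ is unchanged if only laws with bounded support are admitted.*

## 5. Large sample results

Let $0=\lambda_0<\cdots<\lambda_{m+1}=1$ and $k_j=\lfloor\lambda_jn\rfloor$. Suppose that the observations satisfy
$$
y_t=y^{(j)}_{t-k_{j-1}}+e_{t,n},\qquad k_{j-1}<t\le k_j.\tag{6}
$$
Here each $(y_t^{(j)})$ is stationary, ergodic and integrable, with a nondegenerate $(p+1)$-dimensional marginal. The remainders satisfy $n^{-1}\sum_t|e_{t,n}|\to0$ almost surely and allow for transients after the breaks. The regimes need not be quantile autoregressions.

For an interval $I\subset\{p+1,\ldots,n\}$, let $\hat\gamma_I$ be the Lyapunov exponent of the fit to the empirical law of $(y_t,\ldots,y_{t-p})$, $t\in I$.

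**Theorem 5.1.** *(a) Under (6), for every $\epsilon\in(0,1)$ and with probability one,*
$$
\limsup_{n\to\infty}\ \max_{|I|\ge\epsilon n}e^{\hat\gamma_I}\le
\begin{cases}2,&p=1,\\ c_*,&p\ge2.\end{cases}
$$

*(b) The function $R$ and the integer $K$ in Theorem 4.1 can be chosen so that the following also holds. Let the data be the stationary solution of (4). Alternatively, let them follow the stationary solution of the first equation in (5) up to time $\lfloor n/2\rfloor$ and then continue with the second equation, driven by its own uniform sequence. In both cases, the first-order fit to the whole sample satisfies $\liminf_n e^{\hat\gamma}>\kappa$ with probability one.*

Since part (a) is uniform in $I$, it covers every data-driven segmentation whose segments have length at least $\epsilon n$. This includes the minimum description length segmentations in Section 4 of [3], whether or not the number of breaks is chosen correctly. By part (b), the constant 2 is optimal for samples as well.

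## 6. Conclusions

Fitted quantile autoregressions do not inherit stationarity from the data. Before a fitted piece is used for simulation or for forecasts over long horizons, its Lyapunov exponent should be checked. A positive exponent is not by itself evidence that the data are explosive, since stationary data and a single overlooked break can both produce one. On the other hand, growth factors that stay above 2 (order one) or 2.55 (any order) in large samples are incompatible with every piecewise stationary model of the form (6).

The exact value of $C_p$ for $p\ge2$ has not been determined here. We know of no example with a growth factor larger than 2.

## Appendix: Proofs

The functional $D_\tau$ is convex, positively homogeneous and unaffected by adding constants. It also satisfies
$$
D_\tau(-Z)=D_{1-\tau}(Z),\qquad |D_\tau(Z)-D_\tau(Z^*)|\le E|Z-Z^*|.\tag{7}
$$
A *rank variable* of $Z$ is a standard uniform variable $V$ with $Z=F_Z^{-1}(V)$ almost surely. One always exists after ties are broken with an independent uniform variable. The first lemma is the population form of the duality behind regression rank scores (Gutenbrunner and Jurečková [13]).

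**Lemma A.1.** *For integrable $Z$,*
$$
D_\tau(Z)=\max\{E[(EZ-Z)\varphi]:\ 0\le\varphi\le1,\ E\varphi=\tau\}.\tag{8}
$$
*The maximum is attained at $\varphi=I(V\le\tau)$ for any rank variable $V$ of $Z$. The maximizer is almost surely unique if $Z$ has no atoms.*

*Let now $p=1$, let $V$ be a rank variable of $Y-\beta X$, and put $g_\beta(\tau)=E[X-EX;\,V\le\tau]$. Then, for all real $\bar\beta$,*
$$
D_\tau(Y-\bar\beta X)\ge D_\tau(Y-\beta X)+(\bar\beta-\beta)g_\beta(\tau).\tag{9}
$$
*Hence $g_\beta(\tau)>0$ implies $b(\tau)\le\beta$, and $g_\beta(\tau)<0$ implies $b(\tau)\ge\beta$.*

*Proof.* For every $a$ and every admissible $\varphi$, one has $\rho_\tau(Z-a)\ge(\tau-\varphi)(Z-a)$. The right-hand side has mean $E[(EZ-Z)\varphi]$. Equality holds exactly when $\varphi=1$ on $\{Z<a\}$ and $\varphi=0$ on $\{Z>a\}$. This is the case for $a=F_Z^{-1}(\tau)$ and $\varphi=I(V\le\tau)$, and it determines $\varphi$ if $Z$ has no atoms. To obtain (9), use the maximizer for $Y-\beta X$ as a competitor in (8) for $Y-\bar\beta X$. The last claim follows because $b(\tau)$ minimizes the left-hand side of (9). $\square$

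**Lemma A.2.** *Let $H$ be an event, and let $(\tilde X,\tilde H)$ be an independent copy of $(X,H)$. Then*
$$
E[|X-\tilde X|;\,H\cap\tilde H]\le P(H)\,G(X).
$$

*Proof.* Assume $P(H)>0$, and let $F$ be the distribution function of $X$. Put $f_1(x)=P(X\le x,H)$ and $f_2(x)=P(X>x,H)$. The left-hand side equals $2\int f_1f_2\,dx$, while $G(X)=2\int F(1-F)\,dx$. The function $(s,t)\mapsto st/(s+t)$ is nondecreasing in each nonnegative argument. Since $f_1\le F$, $f_2\le1-F$ and $f_1+f_2=P(H)$, it follows that $f_1f_2/P(H)\le F(1-F)$. $\square$

Below, convergence of laws refers to the Wasserstein distance of order one.

**Lemma A.3.** *Let $p=1$, and let $b_n$ be fitted slopes for a sequence of laws converging to the law of $(X,Y)$. Suppose that $g_\beta<0$ on a compact interval $T\subset(0,1)$, and let $\bar\beta<\beta$. Then $b_n>\bar\beta$ on $T$ for all large $n$.*

*Proof.* The function $g_\beta$ is continuous. By (9), the difference $D_\tau(Y-\bar\beta X)-D_\tau(Y-\beta X)$ is bounded below by a positive constant on $T$. By (7), the same difference under the $n$th law is eventually positive on all of $T$. Convexity in the slope then forces every minimizer to exceed $\bar\beta$. $\square$

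**Proof of Theorem 3.1.** We may assume $EX=0$. Fix $\beta$, let $V$ be a rank variable of $Y-\beta X$, and write $g=g_\beta$. Let $(\tilde X,\tilde Y,\tilde V)$ be an independent copy of $(X,Y,V)$.

If $J\subset(0,1)$ is a Borel set with $E[X;V\in J]=0$, then
$$
4\int_JE[X;\,V\in J,\,V\le\tau]\,d\tau=E[(X-\tilde X)\operatorname{sgn}(\tilde V-V);\ V\in J,\ \tilde V\in J].\tag{10}
$$
Indeed, by symmetry the right-hand side is $2E[X\operatorname{sgn}(\tilde V-V);V\in J,\tilde V\in J]$. Insert $\operatorname{sgn}(\tilde V-V)=2I(V\le\tilde V)-1$, note that the constant contributes zero, and integrate over $\tilde V$.

First take $J=(0,1)$. If $(X-\tilde X)(V-\tilde V)>0$, the pairwise slope is at least $\beta$, because $Y-\beta X$ is a nondecreasing function of $V$. Therefore
$$
\begin{aligned}
4\int_0^1g(\tau)\,d\tau&=G(X)-2E[|X-\tilde X|;\,(X-\tilde X)(V-\tilde V)>0]\\
&\ge G(X)\{1-2W([\beta,\infty))\}.
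\end{aligned}\tag{11}
$$

Next take the open set $J=\{\tau:g(\tau)>0\}$. The function $g$ is continuous with $g(0)=g(1)=0$, so it vanishes at both ends of each component of $J$. Thus $X$ integrates to zero over the event that $V$ lies in any given component. It follows that $E[X;V\in J]=0$ and that $g(\tau)=E[X;V\in J,V\le\tau]$ for $\tau\in J$. By (10) and Lemma A.2,
$$
4\int_0^1g(\tau)\,d\tau\le4\int_Jg(\tau)\,d\tau\le E[|X-\tilde X|;\,V\in J,\,\tilde V\in J]\le\operatorname{Leb}(J)\,G(X).\tag{12}
$$

Comparing (11) and (12) gives $1-\operatorname{Leb}(J)\le2W([\beta,\infty))$. By Lemma A.1, the set $\{b>\beta\}$ is disjoint from $J$. This proves the first inequality in (2). The second follows on replacing $X$ by $-X$.

Integrating the first inequality over $\beta>0$ and the second over $\beta<0$ yields
$$
\int_0^1|b(\tau)|\,d\tau\le2\int|s|\,W(ds)=\frac{2E[|Y-\tilde Y|;\,X\ne\tilde X]}{G(X)}\le2\,\frac{G(Y)}{G(X)}.
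$$
The first inequality in (3) is Jensen's. $\square$

**Proof of Theorem 3.2.** Put
$$
L(\sigma)=\min_\beta D_\sigma(Y-\beta'X),\qquad h_\tau(\sigma)=E\rho_\sigma\{Y-a(\tau)-b(\tau)'X\}.
$$
Each $h_\tau$ is affine and nonnegative on $[0,1]$. It dominates $L$ and agrees with $L$ at $\tau$. Hence $L$ is concave and $h_\tau$ is a supporting line, a fact familiar from the sample problem (Bassett and Koenker [4]). Nondegeneracy gives $L(1/2)>0$. Define
$$
q(\tau)=h_\tau(1/2)/L(1/2)\ge1.
$$

For $v\in\mathbb R^p$,
$$
(A(\tau)'v)'X=v'X^+-v_1\{Y-b(\tau)'X\}.
$$
The functional $D_{1/2}$ is a seminorm, and $D_{1/2}(Y-b(\tau)'X)\le h_\tau(1/2)$. Moreover, $D_{1/2}(v'X^+)\ge|v_1|L(1/2)$, because $v'X^+$ is $v_1Y$ plus a linear function of $X$. Therefore
$$
\|A(\tau)'v\|\le D_{1/2}(v'X^+)+|v_1|h_\tau(1/2)\le\varrho\,\{1+q(\tau)\}\,\|v\|.\tag{13}
$$

(a) Let $\tau\le1/2$. Since $h_\tau(0)\ge0$, we have $h_\tau(1/2)\le L(\tau)/(2\tau)$. Since $h_{1/2}(1)\ge0$, we have $L(\tau)\le h_{1/2}(\tau)\le2(1-\tau)L(1/2)$. Thus $1+q(\tau)\le1/\tau$. The case $\tau\ge1/2$ is symmetric.

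(b) Write $s=s(\tau)=|2\tau-1|$, and consider
$$
\psi(\tau)=\frac{L(1/2)-L(\tau)}{\tau-1/2},\qquad\tau\ne1/2.
$$
By concavity of $L$, the function $\psi$ is nondecreasing. Since $L\ge0$, its limits at 0 and 1 lie in $[-2L(1/2),2L(1/2)]$. Wherever $L$ is differentiable, $h_\tau$ is its tangent, and so
$$
\frac{d\psi}{d\tau}=\frac{h_\tau(1/2)-L(1/2)}{(\tau-1/2)^2}=4L(1/2)\,\frac{q(\tau)-1}{s^2}.
$$
The integral of the derivative of a nondecreasing function is at most its total increase. Hence
$$
\int_0^1\frac{q(\tau)-1}{s(\tau)^2}\,d\tau\le1.\tag{14}
$$
As $q\ge1$ and $s\le1$, this gives $\int_0^1q\,d\tau\le2$. Now (b) follows from (13).

(c) Put $x=(1+q)/2\ge1$, $s_0=2-\sqrt2$ and $x_0=\max(1,s^2/s_0^2)$. The function $s$ is uniformly distributed under Lebesgue measure, so
$$
\int_0^1\frac{x_0-1}{s^2}\,d\tau=\frac{(1-s_0)^2}{s_0^2}=\frac12\ge\int_0^1\frac{x-1}{s^2}\,d\tau,
$$
where the inequality is (14). Furthermore,
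$$
\log x\le\log x_0+\frac{x-x_0}{x_0}\le\log x_0+s_0^2\,\frac{x-x_0}{s^2}.
$$
The second step is an equality for $s\ge s_0$, and it uses $x\ge1=x_0$ for $s<s_0$. Integration gives
$$
\int_0^1\log x\,d\tau\le\int_0^1\log x_0\,d\tau=2(s_0-1-\log s_0).
$$
By submultiplicativity, $\gamma\le\int_0^1\log\|A(\tau)'\|\,d\tau$. Together with (13), this yields $e^\gamma\le2\varrho s_0^{-2}e^{2(s_0-1)}=c_*\varrho$. $\square$

**Proof of Proposition 3.1.** Fix $\tau$, and let $N(s,t)=D_\tau(sY+tX)$. This function is positively homogeneous, symmetric in its arguments and positive away from the origin. By (8), it is the support function of a compact convex set. The maximizer in (8) is unique for $(s,t)\neq(0,0)$, so $N$ is differentiable there. With $L$ as in the previous proof, (7) shows that
$$
\min_tN(1,t)=L(\tau),\qquad\min_tN(-1,t)=L(1-\tau).
$$
If $b=b(\tau)\ne0$, then
$$
L(\tau)=N(1,-b)=N(-b,1)\ge|b|\min_tN(-\operatorname{sgn}b,t).
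$$
Equality would imply $\partial_2N(-b,1)=0$. By symmetry and the optimality of $b$, we also have $\partial_1N(-b,1)=\partial_2N(1,-b)=0$. Euler's identity would then give $N(-b,1)=0$, which is impossible. The inequality is therefore strict, and
$$
-1<b(\tau)<L(\tau)/L(1-\tau).
$$
Applying this at $\tau$ and $1-\tau$ proves $b(\tau)b(1-\tau)<1$. If $b$ does not change sign, then $\gamma=\int_0^{1/2}\log\{b(\tau)b(1-\tau)\}\,d\tau<0$. $\square$

**Proof of Theorem 4.1.** Choose $\kappa<\beta<\beta_1<B<2^{1/r}$. Since $B^r/2<1$, there are $\pi\in(1/2,1)$, $c\in(0,1)$ and a continuous, strictly increasing, piecewise linear function $R$ with
$$
R(0)=c,\qquad R(1-\pi)=\beta_1,\qquad R(1)=B,\qquad\int_0^1R(u)^r\,du<1.
$$
Then also $\int_0^1R\,du<1$ and $\int_0^1R^{1/2}\,du<1$. Fix $\delta\in(0,1/2)$ so small that
$$
(1-2\delta)\log\beta+2\delta\log(c/4)>\log\kappa.\tag{15}
$$

Let $K\ge3$ be odd. Iterating any of the three equations gives a series that converges in $L^r$ to a stationary ergodic solution. The solutions of (5) are positive and negative, respectively, and the second is distributed as the negative of the first. On these half-lines, the right-hand sides of (5) are continuous and strictly increasing in $u_t$. They are thus the conditional quantile functions, and each regime is reproduced by its fit. That fit is stable because $\int_0^1\log R\,du<0$.

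Let $(X,Y)$ have the law of two consecutive observations in case (i), and the mixture law in case (ii). In both cases $EX=0$, the variables $X$ and $Y$ have the same law, and
$$
Y=\varepsilon+RX,\qquad R=R(u).
$$
Here $(|\varepsilon|,R)$ is independent of $X$, and $|\varepsilon|$ is distributed as the $K$th power of a uniform variable. Given $X$, the variable $Y$ is a piecewise polynomial function of $u$ with no constant piece. Hence $(X,Y)$ has a density.

The variable $X$ is unbounded in both directions. In case (ii), a run of values $u_t>1/2$ multiplies the state of the first regime by at least $\beta_1$ per step, and the law of $X$ is symmetric. In case (i), $X$ takes both signs. A run in $(1/2,1)$ has this effect on a positive state, and a run in $(1-\pi,1/2)$ has it on a negative state.

*Step 1: $g_{c/2}<0$ on $(0,1)$.* Put $Z=Y-(c/2)X=\varepsilon+(R-c/2)X$, and let $z_\tau$ be its $\tau$-quantile.

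In case (i), $(\varepsilon,R)$ is independent of $X$. The function $f(x)=P(Z\le z_\tau\mid X=x)$ is therefore nonincreasing, with limits 1 and 0 at $-\infty$ and $+\infty$. Since $X$ is unbounded in both directions, $f(X)$ is not constant. Thus $g_{c/2}(\tau)=\operatorname{Cov}(X,f(X))<0$.

In case (ii), $Z$ and $X$ have the same sign, and each sign has probability $1/2$. For $\tau\le1/2$ this gives $g_{c/2}(\tau)=E[X;V\le\tau]<0$. For $\tau>1/2$ it gives $g_{c/2}(\tau)=-E[X;V>\tau]<0$.

*Step 2: $g_\beta<0$ on $[\delta,1-\delta]$ for large $K$.* Let $d=E|X|$. Then
$$
\frac1{K+1}=E|\varepsilon|\le2d,\qquad E|X|^{1/2}\le\frac{E|\varepsilon|^{1/2}}{1-ER^{1/2}},\qquad E|\varepsilon|^{1/2}=\frac2{K+2}.
$$
It follows that $E|X/d|^{1/2}$ and $E|\varepsilon/d|^{1/2}$ are $O(K^{-1/2})$.

Now let $Z=Y-\beta X$, with quantiles $z_\tau$. Since $Z/d\to0$ in probability as $K\to\infty$,
$$
\bar z=\sup_{\delta\le\tau\le1-\delta}|z_\tau|=o(d).
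$$
Choose $\eta>0$ with $(1-\eta)\pi>1/2$. The event
$$
H=\{R\ge\beta_1,\ |\varepsilon|+\bar z<(\beta_1-\beta)\eta d\}
$$
is independent of $X$, and $P(H)\to\pi$. On $H$, the inequality $X>\eta d$ implies $Z>\bar z$, and $X<-\eta d$ implies $Z<-\bar z$. Since $E[X;X>0]=d/2$, we obtain for $\tau\in[\delta,1-\delta]$ that
$$
\begin{aligned}
g_\beta(\tau)&=\frac d2-E[|X|;\,X>0,\,Z>z_\tau]-E[|X|;\,X<0,\,Z\le z_\tau]\\
&\le\frac d2-P(H)\,E[|X|;\,|X|>\eta d]\le d\Big\{\frac12-(1-\eta)P(H)\Big\}.
\end{aligned}
$$
The last expression is negative for large $K$. Fix one $K$ that works in both cases.

By Lemma A.1, $b\ge c/2$ on $(0,1)$ and $b\ge\beta$ on $[\delta,1-\delta]$. Hence $\gamma>\log\kappa$ by (15). $\square$

**Proof of Theorem 4.2.** Fix $B\in(\kappa,2)$. For $\alpha>1$, define $\pi\in(0,1)$ by
$$
\frac{\pi}{1-\pi}=\Big(\frac\kappa{B-\kappa}\Big)^{\alpha-1}.
$$
Then $\kappa$ is the unique minimizer of $\phi(s)=(1-\pi)|s|^\alpha+\pi|B-s|^\alpha$. As $\alpha\downarrow1$, we have $\pi B^\alpha\to B/2<1$. We may thus fix $\alpha\in(1,2)$ with $\pi B^\alpha<1$.

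Let $\xi_{i,t}$, $i\ge0$, $t\in\mathbb Z$, be independent copies of a standard symmetric $\alpha$-stable variable $\xi$. Put
$$
y_t=\sum_{i=0}^\infty\pi^{i/\alpha}\sum_{j=0}^iB^j\xi_{i,t-j}.
$$
The $\alpha$th powers of the coefficients sum to $\{(1-\pi)(1-\pi B^\alpha)\}^{-1}<\infty$. The series therefore defines an integrable, stationary and ergodic process.

The residual $y_t-\sum_{k=1}^p\beta_ky_{t-k}$ is distributed as $S(\beta)^{1/\alpha}\xi$, where
$$
S(\beta)=\sum_{i,j\ge0}\pi^i\Big|f_i(j)-\sum_{k=1}^p\beta_kf_i(j-k)\Big|^\alpha,\qquad f_i(j)=B^jI(0\le j\le i).
$$
Its $D_\tau$-value is $S(\beta)^{1/\alpha}D_\tau(\xi)$. At every quantile, $b(\tau)$ thus minimizes $S$, which is the dispersion criterion of Cline and Brockwell [9].

We split $S$ into three parts. The terms with $j=0$ contribute the constant $1/(1-\pi)$. This also shows that the marginals are nondegenerate. For $j\ge1$, put $s_j=\sum_{k\le\min(j,p)}\beta_kB^{1-k}$. The terms with this $j$ and $i\ge j-1$ contribute
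$$
B^{(j-1)\alpha}\Big\{\pi^{j-1}|s_j|^\alpha+\frac{\pi^j}{1-\pi}|B-s_j|^\alpha\Big\}=\frac{(\pi B^\alpha)^{j-1}}{1-\pi}\,\phi(s_j).
$$
The remaining terms have $i\le j-2$. They are nonnegative and vanish if $\beta_2=\cdots=\beta_p=0$.

The vector $(\kappa,0,\ldots,0)'$ minimizes all of these contributions at once. It is the only vector with $s_j=\kappa$ for all $j$, so it is the unique minimizer. The intercept is the unique $\tau$-quantile of the stable residual. $\square$

**Proof of Corollary 4.1.** The bounds on $C_p$ follow from Theorems 3.1, 3.2 and 4.2.

For the last claim, take Theorem 4.1(ii) with $r=1$, and replace the first regime by
$$
y_t=\min\{M,\ u_t^K+R(u_t)y_{t-1}\}.
$$
Backward iteration from zero increases to a positive stationary solution. As $M\to\infty$, this solution increases to the untruncated one, and so converges to it in $L^1$. Mix its law with that of its negative. The result is bounded, shift invariant and, for large $M$, nondegenerate.

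Since $c<1$, the variables $Y-(c/2)X$ and $X$ still have the same sign. Step 1 therefore gives $b\ge c/2$ everywhere. For any $\bar\beta<\beta$, Step 2 and Lemma A.3 give $b>\bar\beta$ on $[\delta,1-\delta]$ once $M$ is large. Taking $\bar\beta$ close to $\beta$, we obtain $e^\gamma>\kappa$ from (15). Finally, $\kappa<2$ was arbitrary. $\square$

**Proof of Theorem 5.1.** (a) Partition $[0,1]$ into finitely many intervals of length less than $\epsilon/3$, with all $\lambda_j$ among the endpoints. Scale them by $n$ and drop the first $p$ indices of each to obtain blocks of time points. By the ergodic theorem and the condition on $e_{t,n}$, the empirical law of $\mathbf y_t=(y_t,\ldots,y_{t-p})'$ on each block converges almost surely to the marginal of the corresponding regime.

Under each limit law, $w\mapsto D_{1/2}(w'\mathbf y_t)$ is continuous and positive on the Euclidean unit sphere. By (7), its empirical versions converge uniformly there. For large $n$, every interval $I$ with $|I|\ge\epsilon n$ contains a block. Hence there is $\eta>0$ such that, almost surely for all large $n$,
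$$
\min_a\sum_{t\in I}|w'\mathbf y_t-a|\ge\eta n|w|\qquad\text{for all }w\text{ and all such }I.\tag{16}
$$
In particular, the empirical law on each such $I$ is nondegenerate.

The samples of $X^+$ and of $X$ on $I$ differ in one element only. Moreover, $m_n=\max_{t\le n}|y_t|=o(n)$ almost surely, by integrability and the condition on $e_{t,n}$. Under the empirical law on $I$, therefore,
$$
2|I|\,\big|D_{1/2}(v'X^+)-D_{1/2}(v'X)\big|\le2\sqrt p\,m_n|v|,\qquad2|I|\,D_{1/2}(v'X)\ge\eta n|v|.
$$
Thus $\varrho\le1+o(1)$ uniformly in $I$, and Theorem 3.2(c) applies.

For $p=1$, one similarly has $|G(Y)-G(X)|\le4m_n/|I|$, while (16) gives $G(X)\ge\min_aE|X-a|\ge\eta n/|I|$. The claim then follows from (3).

(b) Use the quantities chosen in the proof of Theorem 4.1. In the two-regime case, let $k=\lfloor n/2\rfloor$, and let $(y_j^{(2)})$ be the stationary solution of the second equation, with slopes $R_1,R_2,\ldots$. Then
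$$
y_{k+j}-y^{(2)}_j=(y_k-y_0^{(2)})R_1\cdots R_j.
$$
The products are almost surely summable, and $y_k=o(n)$. So (6) holds. In both cases, the empirical law of $(y_{t-1},y_t)$ converges almost surely to the law of the pair $(X,Y)$ in that proof.

Every observed pair satisfies $y_t=\varepsilon_t+R_ty_{t-1}$ with $|\varepsilon_t|\le1$ and $c\le R_t<2$. Put $Z_t=y_t-(c/2)y_{t-1}$. Then $Z_t<-2$ implies $y_{t-1}<-1/2$, and $Z_t>2$ implies $y_{t-1}>1/2$. Both events have positive probability under the limit law, because $X$ is unbounded in both directions. Choose $\tau_0\in(0,\delta)$ smaller than these two probabilities.

For large $n$, both events have empirical frequency above $\tau_0$, and the sample mean of the regressor lies in $(-1/2,1/2)$. The empirical version of $g_{c/2}$ is then negative on $(0,\tau_0]$ and on $[1-\tau_0,1)$. By Lemma A.1, the fitted slope is at least $c/2$ on these sets.

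By Steps 1 and 2 and Lemma A.3, the fitted slope eventually exceeds $c/4$ on $[\tau_0,1-\tau_0]$. It also eventually exceeds any given $\bar\beta<\beta$ on $[\delta,1-\delta]$. Letting $\bar\beta\uparrow\beta$ and using (15) proves $\liminf_n\hat\gamma>\log\kappa$. $\square$
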